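# Conditional Lower Bounds for the Hypercube Knapsack Problem in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube knapsack problem asks for a most profitable selection of $d$-dimensional hypercubes that fits into the unit cube. For every fixed $d$, Harren obtained the ratio $1+2^{-d}+\varepsilon$, which improves exponentially with the dimension. We show that, under standard assumptions, this improvement cannot be had in polynomial time once $d$ belongs to the input. Assuming the Exponential Time Hypothesis, there is a constant $C$ such that no polynomial time algorithm reaches the ratio $1+d^{-C}$, and every ratio $1+2^{-\Omega(d)}$ needs time doubly exponential in $d$. The bounds hold for explicitly listed items whose profits are their volumes, even if the algorithm may enlarge the side of the bin by the same ratio.

## 1 Introduction

Most packing problems become harder to approximate as the dimension grows. Packing hypercubes into a knapsack looks like an exception.

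An instance of *hypercube knapsack* is a list $I$ of $n$ hypercubes of dimension $d$, each with a side in $(0,1]$ and a profit. A sublist *fits* if its items can be placed in $[0,1]^d$, parallel to the axes and with disjoint interiors. The goal is to find and pack a sublist of maximum profit.

Harren [1] gave an algorithm with ratio $1+2^{-d}+\varepsilon$ and stressed that it gets better with $d$. The reason is geometric: fewer than $2^d$ hypercubes cannot nearly fill the bin unless one of them is very large. His running time is polynomial for fixed $d$ and $\varepsilon$. This leaves open whether high dimension makes the accuracy $2^{-d}$ cheap, or whether that accuracy is paid for in the running time.

There is a reason to hope that it is cheap. Any $2^d$ items whose two largest sides sum to at most 1 fit into the corners of the bin. Hard instances therefore have more than $2^d$ items, and a polynomial algorithm may spend time exponential in $d$ on them. The same observation limits the usual hardness proofs. The cheapest item carries less than a $2^{-d}$ fraction of the total profit, so it is not enough to show that some item must be left out.

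**Our Contribution.** Let $d$ be part of the input and let every item be listed separately. Write $L$ for the input length. We prove the following in Theorem 2.

1. Under the Exponential Time Hypothesis (ETH), no polynomial time algorithm has ratio $1+d^{-C}$, for an absolute constant $C$.
2. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial time algorithm has ratio $1+2^{-\delta d}$, for any $\delta>0$.
3. Under ETH, for every $\delta>0$ there is a $\delta'>0$ such that the ratio $1+2^{-\delta d}$ cannot be reached in time $L^{O(2^{\delta' d})}$.

In our instances the profits are the volumes, and all items but one have side at most $d^{-3}$. On such instances a greedy algorithm has ratio $1+O(1/d)$. So for this class, under ETH, the best error in polynomial time is $d^{-\Theta(1)}$.

All three bounds come from one reduction (Theorem 1). It turns a formula with $m$ clauses into a list of hypercubes in any prescribed dimension $d\ge3$. Either the whole list fits, or every packing misses a $1/\mathrm{poly}(m,d)$ fraction of its volume. The essential point is that this gap is polynomial in $d$. The main work is to show that every nearly optimal packing, however it uses the $d$ coordinates, contains a two-dimensional slice that solves the formula.

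**Related Problems.** For fixed $d$ the problem is now well understood. Jansen and Solis-Oba [2] gave a PTAS for squares, and Heydrich and Wiese [3] gave an efficient PTAS. Jansen, Khan, Lira and Sreenivas [4] found a PTAS for every fixed $d$. Buchem, Deuker and Wiese [5] reduced its running time to $n(\log n)^{O_{d,\varepsilon}(1)}$. Our bounds are consistent with these results and limit their dependence on $d$ and $\varepsilon$.

The closest earlier lower bounds are the strong NP-hardness of packing squares into a square, due to Leung et al. [6], and the NP-hardness for $d\ge 3$, due to Lu, Chen and Cha [7]. They concern the exact problem in a fixed dimension. We know of no published lower bound that reaches Harren's ratio. Hardness that grows with the dimension is known for bin packing of general cuboids [8] and for vector knapsack [9]. There an item carries $d$ numbers, while a hypercube carries one and the unit cube distinguishes no coordinate.

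Several of our tools have earlier sources.

- One very large item surrounded by $d$ slabs is the configuration of Harren's third case [1], where it serves an algorithm.
- Counting the lattice points covered by an item is an instance of the dual feasible functions of Fekete and Schepers [10].
- The correspondence between tilings and planar flows goes back to Brooks, Smith, Stone and Tutte [11].
- Lemma 2 is a variant of the hardness of planar switch-flow networks, due to Didimo, Liotta and Patrignani [12]. We prove it in the form we need.

**Presentation of the Paper.** Section 2 introduces the flow problem from which we reduce. Section 3 turns it into a tiling problem in the plane. Section 4 builds the list of hypercubes. Section 5 bounds every packing of this list and derives the theorems. Section 6 lists what remains open.

## 2 Notations and Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\mathrm{Vol}(I)$ for the total volume of a list. An algorithm has *ratio* $\rho(d)$ if, in all sufficiently large dimensions, it returns profit at least $\mathrm{OPT}/\rho(d)$. ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [13].

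Our only algorithmic statement uses Next Fit Decreasing Height (NFDH), which runs in time polynomial in the input length and $d$.

**Lemma 1. NFDH** ([14]; see [1, Lemma 1]). *Run NFDH on hypercubes of side at most $\delta$ and a $d$-dimensional box with sides at most 1. Either all items are packed, or the unfilled volume is at most $\delta d$.*

**Networks.** A *network* has nodes $0,\dots,H$, where $H\ge3$ is odd, and arcs $e=(u,v)$ with $u<v$ and positive integer weights $w_e$. Parallel arcs are allowed. We require three properties.

- Every arc is *short* ($v=u+1$), *left* ($u,v$ odd) or *right* ($u,v$ even).
- No two left arcs cross, and no two right arcs cross. Here $(u,v)$ and $(u',v')$ *cross* if $u<u'<v<v'$.
- At most two arcs start at any node.

The arc $(u,v)$ *spans* the rows $u+1,\dots,v$. Signs $\sigma_e\in\{+1,-1\}$ *balance* the network if

$$\sum_{e\text{ spans }t}\sigma_ew_e=0\qquad\text{for all }t\in[H].\tag{1}$$

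Equivalently, at every node the signed weights of the entering arcs and of the leaving arcs have the same sum. The network is *balanced* if such signs exist.

**Lemma 2. Balanced Networks.** *From a 3-CNF formula with $m$ clauses one can compute in polynomial time a network that is balanced if and only if the formula is satisfiable. Its size and weights are polynomial in $m$.*

*Proof.* First reduce to not-all-equal 3-SAT without negations, which is NP-complete [15]. Number the clauses $1,2,\dots$. For each variable $x$ that occurs, let $D_x$ be the sum of the clause numbers over its occurrences.

We maintain a word of weighted, signed wires, initially empty. A *gate* replaces some consecutive wires, possibly none, by at most two new wires. It demands that the signed sum is preserved. We write a gate by its weights and apply the following ones.

1. For each $x$, apply $\emptyset\to(D_x,D_x)$ in the middle of the word. This puts one wire into each half, and the two have opposite signs.
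2. Apply gates $(a+b)\to(a,b)$ until each half has one wire of weight $j$ for every occurrence in clause $j$. Such a gate copies the old sign to both new wires.
3. Sort each half by weight, using gates $(a,b)\to(b,a)$ with $a\neq b$. The four numbers $\pm a\pm b$ are distinct, so each wire keeps its sign.
4. In each half apply $(j,j,j)\to(j)$ for every clause $j$. This is possible exactly if the three signs are not all equal.
5. Sort the whole word and apply $(j,j)\to\emptyset$ for every $j$.

Signs that satisfy all gates give a not-all-equal assignment in the left half. Conversely, such an assignment in the left half and its negation in the right half satisfy all gates.

To obtain a network, store a prefix of the word on a left stack and the rest on a right stack, with the two tops adjacent in the word. Each operation uses fresh nodes, in increasing order. The left stack is changed only at odd nodes and the right stack only at even nodes. A wire pushed at $u$ and popped at $v$ becomes the arc $(u,v)$.

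To move a wire between the stacks, pop it at a node $t$, add a short arc $(t,t+1)$ of the same weight, and push a wire of that weight at $t+1$. To apply a gate, move wires until its inputs are on top of the left stack, and replace them at a single odd node. The conservation laws at the nodes say that moves keep signs and that gates are satisfied. The stack order excludes crossings, and at most two arcs start at any node. Finally, choose an odd $H\ge 3$ that is at least the last node used. ∎

## 3 Tiling a Rectangle

Fix a network from Lemma 2 and a dimension $d\ge3$. Number the arcs $e=1,2,\dots$.

**Outline.** A slice of a high-dimensional packing can contain any number of copies of each item size. We therefore need a planar problem that stays hard with an unlimited supply of pieces. A parity argument will force every piece into its intended rows.

**Blocks.** A *block* has an integer height $g\le H$ and a vector in $\mathbb Z^8$. The first three kinds are as follows.

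| block | height | vector |
|---|---|---|
| filler | $1$ | $(0;\,0,0,0;\,0,0,0;\,0)$ |
| clock block $z_t$, for $1\le t<H$ | $2$ | $(0;\,1,t,t^2;\,0,0,0;\,0)$ |
| arc blocks $e^{\pm}$, for $e=(u,v)$ | $v-u$ | $(0;\,0,0,0;\,1,e,e^2;\,\pm w_e)$ |

Call $(1,0,\dots,0)$ the *target*. For each $t\in[H]$ there is also a *key* $k_t$ of height 1. Its vector is obtained from the target by subtracting

- the vectors of those of $z_{t-1},z_t$ that exist, and
- $(0;0,0,0;1,e,e^2;0)$ for every arc $e$ that spans $t$.

A *schedule* is any multiset of blocks in which each block of height $g$ is assigned to $g$ consecutive rows of $[H]$.

**Lemma 3. Forced Schedules.** *If the vectors in every row of some schedule sum to the target, then the network is balanced.*

*Proof.* We use twice that a multiset of at most two integers is determined by its size, its sum and its sum of squares.

Every row contains exactly one key. A row with key $k_t$ contains $z_{t-1}$ and $z_t$ once each, as far as they exist, and no other clock block. Let $n_t$ be the number of rows with key $k_t$. Then $n_t+n_{t+1}$ is twice the number of copies of $z_t$, so all $n_t$ have the same parity. Their sum $H$ is odd. Hence all $H$ of them are odd, and so all equal 1.

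The single copy of $z_t$ makes the rows of $k_t$ and $k_{t+1}$ adjacent. After reversing the rows if necessary, $k_t$ lies in row $t$.

We show by induction on $u$ that the arc blocks beginning in row $u+1$ consist of exactly one of $e^+,e^-$ for each arc $e$ that starts at node $u$. By the induction hypothesis, the arc blocks that reach row $u+1$ from earlier rows correspond to the arcs that span this row and start before $u$. Subtract them from what $k_{u+1}$ requires in coordinates five to seven. The indices of the new arc blocks then have the same number, sum and sum of squares as the arcs starting at $u$. There are at most two such arcs, which proves the claim.

Thus each arc has one block, in the rows that it spans, and this block defines its sign. The last coordinate gives (1). ∎

**Codes.** Let $R$ be the largest absolute value of an entry of a block vector. Put

$$A=H\,(4d+\text{number of arcs}),\qquad B=AR+2,\qquad \tau^*=B^7,\qquad T=B^8 .$$

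The *code* of a vector $v$ is $\sum_k v_kB^{8-k}$, so the target has code $\tau^*$. If all entries of a nonzero integer vector have absolute value below $B$, its code has the sign of its first nonzero entry. Hence every block has a code $\tau$ with $0\le\tau<T$. For the same reason,

$$\text{if the codes of at most $A$ blocks sum to $\tau^*$, then their vectors sum to the target.}\tag{2}$$

For arbitrary signs $\sigma$, let $\mathcal C(\sigma)$ be the following schedule. Put $k_t$ in row $t$, put $z_t$ in rows $t$ and $t+1$, and put $e^{\sigma_e}$ in the rows spanned by $e$. Add fillers until the heights of the blocks in each row sum to $A$. The codes in row $t$ then sum to $\tau^*$ plus the left side of (1).

Let $\mathcal C$ be the multiset of all blocks of $\mathcal C(\sigma)$ and $\mathcal C(-\sigma)$ together. It does not depend on $\sigma$.

**Lemma 4. Tiling.** *Let $\sigma$ balance the network and let $\eta>0$. Regard a block of height $g$ and code $\tau$ as a rectangle of width $g+\eta\tau$ and height $g$. Then the blocks of $\mathcal C(\sigma)$ tile $[0,A+\eta\tau^*]\times[0,H]$.*

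*Proof.* By (1), the widths in each row sum to $A+\eta\tau^*$. Treat $z_t$ as an arc $(t-1,t+1)$. It is left or right, and it crosses no arc on its side. So the row sets of any two left blocks are nested or disjoint.

Take the left blocks in order of non-increasing height and push each as far left as possible. All rows of a block contain the same earlier blocks, so no gap arises. Do the same on the right. The remaining blocks have height 1 and exactly fill the middle of their rows. ∎

## 4 A Hard List of Hypercubes

**Outline.** One very large item leaves $d$ thin slabs. Items called *frames* fill these slabs, except for $d(d-1)$ bars of cross-section about $A\times H$. Half of the bars receive the tiling of Lemma 4, extended in the other $d-2$ directions.

The other bars lie where two slabs meet. The very large item does not limit their width exactly, so they could absorb blocks that fit nowhere else. We fill them with slightly oversized items called *plugs*.

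**Parameters.** Put

$$M=AT,\qquad Q=M+T,\qquad U=MA+\tau^*,\qquad \Lambda=4dQ,$$

$$K=8Qd^3A^2,\qquad \ell=KA,\qquad N=\ell+A+H,\qquad b=\tbinom d2,$$

$$\eta=\frac1{2NT},\qquad \lambda=1+\frac1{2N},\qquad W=A+\eta\tau^*,\qquad S=\lambda N=N+\tfrac12 .$$

All of these numbers are bounded by a fixed polynomial in $m$ and $d$. We use the bin $[0,S]^d$ and rescale at the end.

Since $A\ge4dH$ and $K\ge8d$, we have $K(A-H)/N\ge(1-\frac2K)(1-\frac1{4d})\ge1-\frac1{2d}$. Therefore

$$(N-A)^j\ \ge\ \ell^{\,j}\ \ge\ \bigl(K(A-H)\bigr)^j\ \ge\ N^j/2\qquad(0\le j\le d).\tag{3}$$

**Items.** Let $F=(K+1)^d-K^d$ and $q_g=\lfloor \ell/(2g)\rfloor\,\lfloor \ell/g\rfloor^{d-3}$. The list $I$ contains one *very large item* of side $S-W$. Every other item has a height $g$, a code $\tau$ and the side $g+\eta\tau$, which lies in $[g,\lambda g]$. These items are

- $F$ *frames*, with $g=A$ and $\tau=\tau^*$, hence of side $W$;
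- $bAH\ell^{d-2}$ *plugs*, with $g=1$ and $\tau=T$, hence of side $\lambda$;
- for each member of $\mathcal C$, a total of $bq_g$ *block items* with its height $g$ and its code.

**Lemma 5. Everything Fits.** *If the network is balanced, then $I$ fits into $[0,S]^d$.*

*Proof.* Place the very large item at $[W,S]^d$. The boxes

$$X_i=\{x\in[0,S]^d:\ x_i\le\lambda A,\ \ x_k\ge\lambda A\text{ for all }k<i\},\qquad i\in[d],$$

have disjoint interiors. In $X_i$, cut the range of each coordinate $k\ne i$ into an initial *gap* of length $\lambda H$, followed by intervals of length $\lambda A$. There are $K$ such intervals if $k<i$, and $K+1$ if $k>i$. For each choice of one interval in every coordinate $k\neq i$, place a frame with $x_i\in[0,W]$. This places $\sum_iK^{i-1}(K+1)^{d-i}=F$ frames.

For $k\ne i$, let the *bar* $B_{ik}$ be the part of $X_i$ where $x_k$ lies in its gap and $x_j\ge\lambda(A+H)$ for all $j\neq i,k$. It has length $\lambda\ell$ in each of these $d-2$ *long* directions. Every gap ends at or before $\lambda(A+H)$, so the bars overlap neither each other nor the frames.

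Each of the $b$ bars with $k>i$ is tiled by $AH\ell^{d-2}$ plugs.

Cut each of the $b$ bars with $k<i$ into halves across one long direction. Let $\sigma$ balance the network. Use the tiling of Lemma 4 for $\sigma$ in one half and the tiling for $-\sigma$ in the other. Widths run along coordinate $i$. Heights run along coordinate $k$ and are stretched by $\lambda$. A rectangle of height $g$ then defines a prism, which contains $q_g$ cells of length $\lambda g$ in every long direction. Each cell holds one block item of that rectangle. This places all block items.

Frames and block items in $X_i$ satisfy $x_i\le W$. Plugs in $B_{ik}$ satisfy $x_k\le\lambda H\le W$. So nothing overlaps the very large item. ∎

**Prices.** For the analysis only, we give each item a *price* $\pi$. The very large item has price $P=(Q+\Lambda)N^d$. Every other item has the *base price* $(Mg+\tau)g^{d-1}$, which is at most $Qg^d$. A frame has an additional *bonus* $\Lambda A^d$.

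Let $E$ be the set of points of $[N]^d$ that have at least two coordinates in $[A]$. We call them *edge points*. Let $F_E=F-dK^{d-1}$, the number of vectors in $\{0,\dots,K\}^d$ with at least two zeros. Then

$$bK^{d-2}\le F_E,\qquad F_EA^d\le|E|\le bA^2N^{d-2}.\tag{4}$$

Put $\kappa=Q-U/A=T-\tau^*/A$, so that $1\le\kappa\le Q$. We compare all prices with the number

$$Z=P+\Lambda A^dF+dU(N-A)^{d-1}+Q|E|-\kappa F_EA^{d-1}(A-H).$$

The meaning of its terms will appear in Lemma 9. By (3) and (4),

$$Z\ \ge\ P+\Lambda A^dF+N^{d-2}.\tag{5}$$

**Lemma 6. Price of the List.** *Whether or not the network is balanced, $\pi(I)\ge Z-N^{d-2}/4$.*

*Proof.* Sum $Mg+\tau$ over each row of $\mathcal C(\sigma)$ and of $\mathcal C(-\sigma)$. The signed weights cancel, so $\sum_{\mathcal C}(Mg+\tau)g=2HU$. Also $g^{d-2}q_g\ge\frac12(\ell-2H)^{d-2}$. Hence

$$\pi(I)\ \ge\ P+\Lambda A^dF+UA^{d-1}F+b\,(QAH+UH)(\ell-2H)^{d-2}.$$

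Substitute $F=dK^{d-1}+F_E$ and $\kappa=Q-U/A$. This gives

$$\begin{aligned}Z-\pi(I)\ \le\ &dU\bigl((\ell+H)^{d-1}-\ell^{d-1}\bigr)+Q|E|\\&-F_EA^{d-2}\bigl(QA(A-H)+UH\bigr)-b\,(QAH+UH)(\ell-2H)^{d-2}.\end{aligned}$$

The first term is at most $2bUHN^{d-2}$. With (4) we obtain

$$Z-\pi(I)\ \le\ b\,(QA^2+2UH)\bigl(N^{d-2}-(\ell-2H)^{d-2}\bigr).$$

Now $2UH\le QA^2$ and $N-(\ell-2H)=A+3H\le2A$. So the right side is at most $2Qd^3A^3N^{d-3}$. This is at most $N^{d-2}/4$, because $N\ge KA=8Qd^3A^3$. ∎

## 5 Lower Bounds for Hypercube Knapsack Packing

**Outline.** Fix a packing of a sublist $J\subseteq I$ into $[0,S]^d$. We distinguish three cases: 1) the very large item is missing, 2) it is not in a corner, and 3) it is in a corner. In the first two cases the price is well below $Z$. In the third case we bound $Z-\pi(J)$ from below by a count of local defects. If there are few defects, some two-dimensional slice has none, and this slice yields a schedule.

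**Footprints.** Regard a packed item of side $s$ as the half-open cube $\prod_k(x_k,x_k+s]$. These cubes are disjoint. The *offsets* of the item are $r_k=\lfloor x_k\rfloor$, and its *footprint* is

$$\prod_k\{r_k+1,\dots,r_k+\lfloor s\rfloor\}\subseteq[N]^d .$$

A footprint lies inside its item, so footprints are disjoint. An item *covers* the points of its footprint.

The very large item covers $(N-A)^d$ points. Every other item covers $g^d$ points. We spread its base price evenly over them, which gives $M+\tau/g\le Q$ per point.

**Lemma 7. No Very Large Item.** *If $J$ does not contain the very large item, then $\pi(J)\le Z-N^{d-2}$.*

*Proof.* Including bonuses, each point receives at most $Q+\Lambda$. So $\pi(J)\le P$, and (5) applies. ∎

**Lemma 8. Very Large Item Not in a Corner.** *If the very large item is packed and in some coordinate touches neither wall, then $\pi(J)\le Z-N^{d-2}$.*

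*Proof.* In each coordinate, the spaces on the two sides of the very large item have total width $W$. A frame has side $W$. It can therefore be separated from the very large item only in a coordinate where that item touches a wall, and then it spans the slab on the other side.

There are at most $d-1$ such slabs. In one slab, the footprints of the frames have disjoint projections to $[N]^{d-1}$. Each projection contains a point whose coordinates are multiples of $A$. So a slab holds at most $(K+1)^{d-1}$ frames. Since $K\ge4d^2$, the number of frames is at most

$$(d-1)(K+1)^{d-1}\le(d-\tfrac12)K^{d-1}\le F-\tfrac12K^{d-1}.$$

By (3), the bonuses fall short of $\Lambda A^dF$ by at least $\frac12\Lambda A\ell^{d-1}\ge dQAN^{d-1}$. The base prices sum to at most $Q\bigl(N^d-(N-A)^d\bigr)\le dQAN^{d-1}$. Hence $\pi(J)\le P+\Lambda A^dF$, and (5) applies. ∎

**Very Large Item in a Corner.** After reflections, the very large item is $[W,S]^d$. Every other item then satisfies $x_i+s\le W$ for some $i$, and we say that it *lies in slab $i$*. The $i$-th coordinates of its footprint are in $[A]$. A frame in slab $i$ has $r_i=0$.

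The *shell* is the set of points of $[N]^d$ with at least one coordinate in $[A]$. A *rod* in direction $i$ consists of the $A$ points obtained by letting coordinate $i$ run through $[A]$, with all other coordinates fixed above $A$. The shell is the disjoint union of $E$ and $d(N-A)^{d-1}$ rods.

An item that covers a point of a rod in direction $i$ must lie in slab $i$. It therefore covers exactly $g$ points of the rod and gives them the total base price $Mg+\tau$. A rod is *tight* if the items meeting it satisfy $\sum g=A$ and $\sum\tau=\tau^*$. A frame is *misplaced* if at least two of its offsets are less than $H$.

We count four kinds of defects:

- $\alpha$, the number of rods that are not tight;
- $\beta$, the number of edge points covered by neither a frame nor a plug;
- $\mu$, the number of frames that are not packed;
- $\nu$, the number of misplaced frames.

Call a value in $[N]$ *regular* if it is not congruent to any of $1,\dots,H$ modulo $A$. The regular values are $aA+y$ with $0\le a\le K$ and $H<y\le A$. A point is regular if all its coordinates are. The regular points form $(A-H)^d$ residue classes modulo $A$. Each class has exactly $F$ points in the shell, and each packed frame covers exactly one of them. Hence

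$$\text{in each regular class, exactly $\mu$ shell points are not covered by a frame.}\tag{6}$$

**Lemma 9. Counting Defects.** *If the very large item is $[W,S]^d$, then*

$$\pi(J)\le Z-\bigl(\alpha+\beta+\mu A^d+\nu A^{d-1}\bigr).$$

*Proof.* The items meeting a rod cut disjoint intervals out of a segment of length $W$. So they satisfy

$$\sum(g+\eta\tau)\le A+\eta\tau^*<A+1 .$$

If $\sum g=A$, then $\sum\tau\le\tau^*$. If $\sum g\le A-1$, then $\sum(Mg+\tau)\le(M+T)(A-1)<MA$. So a tight rod has base price $U$, and any other rod has base price at most $U-1$. Together the rods contribute at most $dU(N-A)^{d-1}-\alpha$.

An edge point has base price $Q$ under a plug, $Q-\kappa$ under a frame, and at most $Q-1$ otherwise. If frames cover $\Phi$ edge points, then $E$ contributes at most $Q|E|-\kappa\Phi-\beta$.

To bound $\Phi$, consider the class of $(H+1,\dots,H+1)$. It contains $F_E$ edge points. By (6), at least $F_E-\mu$ frames cover one of them. These are exactly the frames with at least two offsets at most $H$, so they include the misplaced frames.

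Such a frame has $r_i=0$ and $r_k\le H$ for some $i\ne k$. It covers at least $A^{d-1}(A-r_k)$ edge points. If it is misplaced, we can choose $k$ with $r_k\le H-1$. Therefore

$$\Phi\ge(F_E-\mu)A^{d-1}(A-H)+\nu A^{d-1}.$$

Adding $P$ and the bonuses $\Lambda A^d(F-\mu)$, we get

$$\pi(J)\le Z-\alpha-\beta-\kappa\nu A^{d-1}-\mu\bigl(\Lambda A^d-\kappa A^{d-1}(A-H)\bigr).$$

The claim follows from $1\le\kappa\le\Lambda-1$. ∎

**Lemma 10. A Slice without Defects.** *If the very large item is $[W,S]^d$ and $\pi(J)>Z-N^{d-2}/2$, then the network is balanced.*

*Proof.* A *slice* is a set $[N]^2\times\{z\}$ in which all $d-2$ coordinates of $z$ are regular and greater than $A$. The slices are disjoint. By (3) there are $(K(A-H))^{d-2}\ge N^{d-2}/2$ of them. Call a slice *clean* if

- all rods contained in it are tight,
- all its edge points are covered by frames or plugs,
- all its regular shell points are covered by frames, and
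- it meets the footprint of no misplaced frame.

A frame meets at most $A^{d-2}$ slices. By (6), at most $\alpha+\beta+\mu A^d+\nu A^{d-2}$ slices are not clean. By Lemma 9 this is less than $N^{d-2}/2$. Fix a clean slice and omit $z$ from the notation. Every item that meets it, apart from the very large one, lies in slab 1 or slab 2.

We first determine what covers the corner $[A]^2$, whose points are edge points. The regular point $(H+1,H+1)$ is covered by a frame with $r_1,r_2\le H$. One of these offsets is 0. The other is $H$, because the frame is not misplaced. By symmetry let $(r_1,r_2)=(H,0)$, so this frame covers $\{H+1,\dots,H+A\}\times[A]$.

A frame that covered a point $(x,y)\in[H]\times[A]$ would also cover $(H+1,y)$, which is impossible. So $[H]\times[A]$ is covered by plugs, whose footprints are single points. It follows that no footprint meets both the corner and the *arm* $[A]\times\{A+1,\dots,N\}$.

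The arm consists of $KA+H$ tight rods. An item that meets it lies in slab 1 and avoids the corner, so it meets exactly $g$ consecutive rods of the arm. A frame covers these rods completely. The regular points $(A,2A),\dots,(A,(K+1)A)$ are covered by $K$ different frames. This leaves exactly $H$ rods, too few for another frame.

No plug meets a tight rod, because $T>\tau^*$ and all codes are nonnegative. So only block items meet the remaining rods. Number these rods $1,\dots,H$ in order. Their block items form a schedule in which every row has at most $A$ blocks and code sum $\tau^*$. By (2) and Lemma 3, the network is balanced. ∎

We can now replace prices by volumes.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Given a 3-CNF formula with $m$ clauses and a dimension $d\ge3$, one can compute in time $(md)^{O(d)}$ an explicit list $I$ of $d$-dimensional hypercubes such that, with $\gamma=(md)^{-c}$:*

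1. *if the formula is satisfiable, all of $I$ fits into the unit cube;*
2. *otherwise, every sublist $J$ that fits into a cube of side $1+\gamma$ satisfies $(1+\gamma)\mathrm{Vol}(J)<\mathrm{Vol}(I)$.*

*All items but one have side at most $d^{-3}$.*

*Proof.* Take the list of Section 4, scaled by $1/S$, and choose $c$ so that $\gamma\le N^{-3}$ for all $m$ and $d$. The list has $(md)^{O(d)}$ items, and their sides are ratios of polynomially bounded integers. All items but one have side at most $W/S\le1/K\le d^{-3}$. Part 1 follows from Lemmas 2 and 5.

For part 2 we return to the unscaled sizes. Suppose $J$ fits into a cube of side $(1+\gamma)S$. This side is less than $S+\eta$, since $N>4T$. The number $S$ and all item sides are multiples of $\eta$. Rounding all positions down to multiples of $\eta$ therefore gives a packing of $J$ into $[0,S]^d$.

The network is not balanced, so Lemmas 7, 8 and 10 give $\pi(J)\le Z-N^{d-2}/2$. With Lemma 6 we get $\pi(I\setminus J)\ge N^{d-2}/4$.

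If $J$ misses the very large item, then $\mathrm{Vol}(I\setminus J)\ge N^d/2$ by (3). Otherwise every missing item has price at most $Q+\Lambda$ times its volume. Since $N>8(Q+\Lambda)$, in both cases

$$\mathrm{Vol}(I\setminus J)\ \ge\ \frac{N^{d-2}}{4(Q+\Lambda)}\ >\ 2N^{d-3}.$$

Finally, $\mathrm{Vol}(J)\le S^d\le2N^d$. Hence $\mathrm{Vol}(I\setminus J)>N^{-3}\,\mathrm{Vol}(J)\ge\gamma\,\mathrm{Vol}(J)$. ∎

**Choosing the Dimension.** Different choices of $d$ give the three lower bounds.

**Theorem 2.** *Consider hypercube knapsack in the unit cube, with $d$ part of the input, explicitly listed items, and profits equal to volumes. Let $c$ be the constant of Theorem 1 and let $\delta>0$.*

1. *Under ETH, no polynomial time algorithm has ratio $1+d^{-3c}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, no polynomial time algorithm has ratio $1+2^{-\delta d}$.*
3. *Under ETH, no algorithm with running time $L^{O(2^{\delta d/(4c)})}$ has ratio $1+2^{-\delta d}$.*

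*This remains true if all items but one have side at most $d^{-3}$. It also remains true if the algorithm may multiply the side of its bin by the stated ratio, while the optimum uses the unit cube.*

*Proof.* Suppose an algorithm has ratio at most $1+\gamma$ on the list of Theorem 1 and uses a bin of side at most $1+\gamma$. It packs volume at least $\mathrm{Vol}(I)/(1+\gamma)$ if and only if the formula is satisfiable. We may assume that $m$ is large.

For part 1 take $d=\lceil\sqrt m\,\rceil$. Then $\gamma\ge d^{-3c}$ and $L=2^{O(\sqrt m\log m)}$. So 3-SAT would be decided in time $2^{o(m)}$.

For parts 2 and 3 take $d=\lceil(2c/\delta)\log_2m\rceil$. Then $\gamma\ge m^{-2c}\ge2^{-\delta d}$ and $L=m^{O(\log m)}$. This proves part 2. In part 3 we have $2^{\delta d/(4c)}=O(\sqrt m)$, so the total time would be $2^{O(\sqrt m\log^2m)}=2^{o(m)}$. ∎

In particular, under ETH, Harren's ratio with $\varepsilon=2^{-d}$ cannot be reached in time $2^{2^{o(d)}}L^{O(1)}$. On the instances that we use, part 1 is tight up to the exponent.

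**Theorem 3.** *Let $d\ge2$. If profits equal volumes and all items but at most one have side at most $d^{-3}$, then the ratio $1+\frac1{d-1}$ can be reached in time polynomial in $L$ and $d$.*

*Proof.* Put the largest item in a corner and divide the remaining space into $d$ boxes. Fill them one after another with NFDH. If all items are packed, the solution is optimal. Otherwise Lemma 1 bounds the unfilled volume by $d\cdot d\cdot d^{-3}=1/d$, while $\mathrm{OPT}\le1$. ∎

## 6 Conclusion and Future Work

Harren's argument shows that high dimension simplifies the structure of good packings. Under ETH, it does not make them cheap to find. An exponentially small error needs doubly exponential time, and in polynomial time the error cannot be kept below $d^{-C}$. This already happens with one very large item, many small ones, and volume as the profit.

Our constant $C$ is large, and we made no attempt to reduce it. We also do not exclude a polynomial time algorithm for the unit cube whose ratio tends to 1 slowly with $d$. Theorem 3 gives one only for a restricted class. Whether one exists for arbitrary sides and profits is the main question left open.
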